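# Generic convergence of asymptotically regular approximations for nonmonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate solutions of a continuous equilibrium problem on a compact set are known to have a subsequence that converges to a solution. We study convergence of the whole sequence without monotonicity. Let $X$ be a compact convex subset of a Banach space, and consider the continuous bifunctions on $X$ that vanish on the diagonal and are quasiconvex in the second variable. Outside one $\sigma$-porous set of bifunctions, two statements hold for all closed constraint sets at once: the solution set has Hausdorff dimension zero, and a sequence of approximate solutions converges if and only if its steps tend to zero. The condition on the steps cannot be omitted. For variational inequalities on a convex body in $\mathbb R^m$, the convergence statement holds outside a $\sigma$-porous subset of each little Hölder space of exponent below one, and for $m\ge2$ it fails on an open set in the Lipschitz norm. One explicit Hölder perturbation enforces it, with an error bound, for every Lipschitz operator.

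**Keywords:** Equilibrium problems; Approximation theorem; Generic convergence; Ky Fan inequality; Porosity

## 1 Introduction

Let $X$ be a metric space, $A\subset X$ a constraint set and $f:X\times X\to\mathbb R$ a bifunction. The equilibrium problem [1, 2] is to

$$\text{find } x^*\in A \text{ such that } f(x^*,y)\ge0\quad\text{for all } y\in A.$$

We write $S(f,A)$ for its solution set. Minimization problems, variational inequalities and saddle point problems all have this form.

An algorithm, or a boundedly rational decision maker, works with an approximate bifunction $f^n$, an approximate set $A_n$ and a tolerance $\epsilon_n$. Qiu, Jia and Peng [3, Theorem A] proved that, for compact $A$ and upper pseudocontinuous $f$ vanishing on the diagonal, the resulting points $x_n$ have a subsequence converging to a solution. They obtained convergence of the whole sequence for a residual set of *monotone* bifunctions on one *fixed* constraint set [3, Theorem 4.2].

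Related work follows three lines.

- The first weakens the convergence required of the data, mainly through lopsided convergence [4–6]. It identifies the cluster points of $\{x_n\}$ as solutions.
- The second proves generic uniqueness. This has been done under monotonicity-type assumptions [7–9], and by Zaslavski [10] in a space with no convexity requirement. In Ky Fan's class, where convexity guarantees existence, uniqueness is not generic (Remark 4.1). On a fixed set one still has generic stability [11], and typical fixed point sets are Cantor sets [12].
- The third derives convergence of descent methods from Łojasiewicz-type inequalities [13, 14]. It needs an objective function, and additional structure such as analyticity or semialgebraicity of the data.

Our aim is to obtain convergence of the whole sequence without monotonicity, with all three kinds of approximation present, and with an exceptional set that does not depend on the constraint set. The last requirement cannot be met by intersecting residual sets, because there are uncountably many constraint sets.

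The main result is Theorem 4.2. Let $X$ be a compact convex subset of a Banach space. For all continuous Ky Fan bifunctions outside a $\sigma$-porous set, and for every closed $A\subset X$, an approximating sequence converges as soon as $d(x_n,x_{n+1})\to0$. This condition is clearly necessary. An arbitrary upper semicontinuous monotone term may be added to $f$. For convex constraint sets, approximations within Ky Fan's class always admit a convergent sequence of exact solutions. The spaces used in [3] are different from ours, and we treat them separately in Proposition 4.1.

The main tool is Lemma 2. It shows that a continuous operator is close to operators that are almost strongly monotone on each of finitely many pieces, with a number of pieces that does not depend on the defect. Its closest precedents known to us are in one variable, where a typical continuous function is monotone only on very thin sets [15] (see also [16]). We also use Ostrowski's observation that cluster sets of sequences with vanishing steps are connected [17], and Kinoshita's gluing argument for essential components [18] (see [19] for Ky Fan points).

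Section 2 contains the tools. Section 3 gives an exact criterion for convergence of the whole sequence, and Section 4 shows that it holds generically. Section 5 contains applications, an error bound and a counterexample. Section 6 concludes.

## 2 Preliminaries

We write $h$ for the Hausdorff distance and $\rho(f,g)=\sup|f-g|$. The norm of $\mathbb R^m$ or $\ell_2$ is $|\cdot|$, and $\mathbb R^m$ is identified with the span of the first $m$ unit vectors of $\ell_2$. Constraint sets are always nonempty.

**Definition 2.1** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in X$. It is *antimonotone on* $\Gamma\subset X$ if $f(x,y)+f(y,x)\ge0$ for all $x,y\in\Gamma$.

For an operator $T$ put $f_T(x,y)=\langle Tx,y-x\rangle$. Then
$$f_T(x,y)+f_T(y,x)=-\langle Tx-Ty,x-y\rangle .$$

**Definition 2.2** (cf. [20]) A subset $F$ of a complete metric space is *porous* if there is $\theta>0$ with the following property: for every point $p$ of the space and every $\delta\in(0,1]$, some open ball of radius $\theta\delta$, centered within distance $\delta$ of $p$, misses $F$. A countable union of porous sets is *$\sigma$-porous*.

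*Remark 2.1* The complement of a $\sigma$-porous set is residual, hence dense.

A *continuum* is a compact connected set. It is *nondegenerate* if it has more than one point. An *$r$-chain* is a finite sequence whose consecutive terms are at most $r$ apart. Any two points of a continuum are joined in it by an $r$-chain, for every $r>0$. A connected set has one-dimensional Hausdorff measure at least equal to its diameter, so sets of Hausdorff dimension zero are totally disconnected.

We use two classical results. In both, $X$ is a nonempty compact convex subset of a Banach space.

**Fan theorem** ([2]) *If $f:X\times X\to\mathbb R$ is continuous, vanishes on the diagonal and is quasiconvex in the second variable, then $S(f,X)\ne\emptyset$.*

**Browder theorem** ([21]) *Let $\Phi$ assign a nonempty convex subset of $X$ to each $x\in X$. If every fiber $\{x:y\in\Phi(x)\}$ is open in $X$, then $x\in\Phi(x)$ for some $x$.*

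For $0<\tau<1/2$, let $\sigma_\tau$ be the continuous $1$-periodic function that equals $t$ on $[0,1-\tau]$ and is affine on $[1-\tau,1]$. It takes values in $[0,1]$, and its slopes are $1$ and $1-1/\tau$. Define
$$V_\tau(u)=(\sigma_\tau(u_1),\dots,\sigma_\tau(u_m)),\qquad u\in\mathbb R^m .$$
The intervals $[k,k+1-\tau)$ and $[k+1-\tau,k+1)$, $k\in\mathbb Z$, partition $\mathbb R$. A product of $m$ of them is called a *cell*.

**Lemma 1** *A subset of $\mathbb R^m$ of diameter at most $D$ meets at most $(2D+4)^m$ cells. If $u,v$ lie in the same cell, then*
$$\langle V_\tau(u)-V_\tau(v),u-v\rangle\ge|u-v|^2-m\tau .$$

*Proof* An interval of length $D$ meets at most $D+2$ of the intervals $[k,k+1)$, which gives the count. If $t,t'\in[k,k+1-\tau)$, then $(\sigma_\tau(t)-\sigma_\tau(t'))(t-t')=(t-t')^2$. If $t,t'\in[k+1-\tau,k+1)$, this product equals $(t-t')^2-(t-t')^2/\tau$, which is at least $(t-t')^2-\tau$. Summing over the coordinates gives the inequality. □

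The order of the quantifiers in the next lemma is essential.

**Lemma 2** *Let $X\subset\ell_2$ be compact, $T_0:X\to\ell_2$ continuous and $\gamma>0$. There are an integer $N$ and $\mu>0$ with the following property. For every $\kappa>0$ there are a continuous $T:X\to\ell_2$ with $\sup|T-T_0|\le\gamma$ and a partition of $X$ into at most $N$ pieces such that*
$$\langle Tx-Ty,x-y\rangle\ge\mu|x-y|^2-\kappa$$
*whenever $x,y$ lie in the same piece.*

*Proof* Using a finite Lipschitz partition of unity and finitely supported vectors, choose a Lipschitz map $T_1:X\to\mathbb R^m$, for some $m$, with $\sup|T_1-T_0|\le\gamma/3$. Let $L>0$ be a Lipschitz constant of $T_1$, and let $P$ be the orthogonal projection onto $\mathbb R^m$. Choose $\mu>0$ with $2\mu\max_X|x|\le\gamma/3$, and put $M=L^2/(4\mu)$. Then
$$\langle T_1x-T_1y,x-y\rangle\ge-L|x-y|\,|Px-Py|\ge-\mu|x-y|^2-M|Px-Py|^2. \tag{1}$$
Choose $r>0$ with $Mr\sqrt m\le\gamma/3$, and an integer $N\ge(2\operatorname{diam}X/r+4)^m$.

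Given $\kappa$, choose $\tau\in(0,1/2)$ with $Mr^2m\tau\le\kappa$, and set
$$Tx=T_1x+2\mu x+MrV_\tau(Px/r).$$
Then $\sup|T-T_0|\le\gamma$. Partition $X$ according to the cell containing $Px/r$. By Lemma 1 there are at most $N$ pieces, and on each piece the last term of $T$ contributes at least $M|Px-Py|^2-\kappa$ to $\langle Tx-Ty,x-y\rangle$. The middle term contributes $2\mu|x-y|^2$. Adding (1) completes the proof. □

In a fixed dimension $m$ we use the notation
$$c=\frac1{2\cdot8^m+1},\qquad \Lambda=\frac{2m}{c^2},\qquad V=V_{1/\Lambda}.$$
Since $\sqrt m\le\Lambda$, we have
$$|V(u)|\le\Lambda,\qquad |V(u)-V(v)|\le\Lambda\min\{1,|u-v|\}. \tag{2}$$

**Lemma 3** *Let $X\subset\mathbb R^m$, let $a,r>0$, and let $Tx=Rx+aV(x/r)$, where $|Rx-Ry|\le ac^2/8$ whenever $|x-y|\le2r$. Then every $cr$-chain in $X$ whose ends are at least $r$ apart contains points $x,y$ with*
$$\langle Tx-Ty,x-y\rangle\ge ac^2r/4 .$$

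*Proof* Let $z_0$ be the first point of the chain. For $l=1,\dots,8^m$, let $z_l$ be its first point at distance at least $2lcr$ from $z_0$. Then
$$2lcr\le|z_l-z_0|\le(2l+1)cr\le r .$$
So the $8^m+1$ points $z_l/r$ have mutual distances between $c$ and $2$. By Lemma 1, two of them, $x/r$ and $y/r$, lie in the same cell. Hence
$$\langle Tx-Ty,x-y\rangle\ge ar\Big(c^2-\frac m\Lambda\Big)-2r\,\frac{ac^2}8=\frac{ac^2r}4. \qquad\square$$

## 3 An approximation theorem

In this section $(X,d)$ is an arbitrary metric space.

**Definition 3.1** A sequence $\{x_n\}$ is an *approximating sequence* for $(f,A)$ if there are bifunctions $f^n$, sets $A_n\subset X$ and numbers $\epsilon_n\ge0$ such that $\rho(f^n,f)\to0$, $h(A_n,A)\to0$, $\epsilon_n\to0$, and
$$x_n\in A_n,\qquad f^n(x_n,y)\ge-\epsilon_n\quad\text{for all }y\in A_n .$$
It is *asymptotically regular* if $d(x_n,x_{n+1})\to0$.

No continuity or convexity is required of $f^n$ or $A_n$.

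**Theorem A** *Suppose that $f$ satisfies the condition*

(U) *if $x_n\to x$, $y_n\to y$ and $\liminf f(x_n,y_n)\ge0$, then $f(x,y)\ge0$.*

*Then, for compact $A$, the cluster points of an approximating sequence for $(f,A)$ form a nonempty compact subset of $S(f,A)$. Moreover, the following are equivalent:*

1. *for every compact $A\subset X$, every asymptotically regular approximating sequence for $(f,A)$ converges;*
2. *there is no nondegenerate continuum $\Gamma\subset X$ with $f\ge0$ on $\Gamma\times\Gamma$.*

*Proof* Let $\Gamma$ be the set of cluster points. Since $d(x_n,A)\to0$ and $A$ is compact, every subsequence has a further subsequence converging to a point of $A$. So $\Gamma$ is a nonempty compact subset of $A$, and $d(x_n,\Gamma)\to0$. Given $y\in A$, choose $y_n\in A_n$ with $y_n\to y$. Then $f(x_n,y_n)\ge-\epsilon_n-\rho(f^n,f)$, and (U) gives $f(x,y)\ge0$ for every $x\in\Gamma$. Thus $\Gamma\subset S(f,A)$. In particular, $f\ge0$ on $\Gamma\times\Gamma$.

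Assume statement 2, and let $\{x_n\}$ be asymptotically regular. Suppose that $\Gamma$ is the union of two nonempty compact sets at distance $3r>0$. For large $n$ we have $d(x_n,\Gamma)<r$ and $d(x_n,x_{n+1})<r$. The sequence therefore stays within $r$ of one of the two sets, which is impossible. So $\Gamma$ is a continuum, hence a single point, and $\{x_n\}$ converges.

Conversely, let $\Gamma$ be a nondegenerate continuum with $f\ge0$ on $\Gamma\times\Gamma$. Then $S(f,\Gamma)=\Gamma$. Travel back and forth between two points of $\Gamma$, using a $1/j$-chain in $\Gamma$ for the $j$th trip. This gives a divergent, asymptotically regular sequence of exact solutions. □

**Definition 3.2** A bifunction $f$ has the *convergence property* if the following holds for every compact $A\subset X$ and every jointly upper semicontinuous monotone bifunction $g$, including $g=0$: every asymptotically regular approximating sequence for $(f+g,A)$ converges to a point of $S(f+g,A)$.

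**Corollary 3.1** *A continuous bifunction that is antimonotone on no nondegenerate continuum has the convergence property.*

*Proof* The sum $f+g$ is upper semicontinuous, so it satisfies (U). If $f+g\ge0$ on $\Gamma\times\Gamma$, then
$$f(x,y)+f(y,x)\ge-g(x,y)-g(y,x)\ge0\qquad(x,y\in\Gamma). \tag{3}$$
Now apply Theorem A to $f+g$. □

*Remark 3.1* An upper pseudocontinuous bifunction that takes the value $0$ satisfies (U). So the first assertion of Theorem A contains [3, Theorem A], and its proof is essentially the one given there. The connectedness argument is Ostrowski's [17]. The real work lies in verifying statement 2, which is done in Section 4.

## 4 Generic convergence

Let $X$ be a nonempty compact convex subset of a Banach space, with the norm distance $d$. The problem space is
$$\mathcal K=\{f\in C(X\times X):\ f(x,x)=0\text{ and }f(x,\cdot)\text{ is quasiconvex for all }x\in X\}.$$
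Let $\mathcal K_c$ consist of its members that are convex in the second variable. Both spaces are complete under $\rho$.

Choose continuous linear functionals $u_1,u_2,\dots$ of norm at most one that separate the points of $X$. The map $x\mapsto(2^{-i}u_i(x))_i$ is an affine homeomorphism of $X$ onto a compact convex subset of $\ell_2$. We identify $X$ with its image, and keep $d$ for the original distance. Hausdorff dimension always refers to $d$.

**Lemma 4.1** *Let $f\in\mathcal K$ and $\delta>0$. There are a continuous $T_0:X\to\ell_2$ and $\gamma>0$ such that every $T$ with $\sup|T-T_0|\le\gamma$ satisfies*
$$f_T(x,y)\le f(x,y)\quad\text{whenever } f(x,y)\le-\delta. \tag{4}$$
*If $f\in\mathcal K_c$, they can be chosen so that instead*
$$f_T\le f+\delta\quad\text{on }X\times X. \tag{5}$$

*Proof* For (4), put $D=\{f\le-\delta\}$ and $F=f$. For (5), put $D=X\times X$ and $F=f+\delta$. In both cases, for each $x$ there is $p\in\ell_2$ with
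$$\langle p,y-x\rangle<F(x,y)\quad\text{whenever }(x,y)\in D .$$
In the first case, strictly separate $x$ from the compact convex set $\{y:f(x,y)\le-\delta\}$ and multiply the functional by a large constant; take $p=0$ if this set is empty. In the second case, take a $\delta/2$-subgradient at $x$ of the lower semicontinuous convex function equal to $f(x,\cdot)$ on $X$ and to $+\infty$ elsewhere.

The set $\{(x',y)\in D:\langle p,y-x'\rangle\ge F(x',y)\}$ is compact, and its first projection misses $x$. So the same $p$ works for all $x'$ near $x$. A partition of unity now gives a continuous $T_0$ with $f_{T_0}<F$ on $D$. Since $D$ is compact, this inequality survives small uniform changes of $T_0$. □

**Theorem 4.1** *There is a $G_\delta$ set $Q\subset\mathcal K$ such that:*

1. *$\mathcal K\setminus Q$ is $\sigma$-porous in $\mathcal K$, and $Q\cap\mathcal K_c$ is dense in $\mathcal K_c$;*
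2. *if $f\in Q$, every set on which $f$ is antimonotone has Hausdorff dimension zero.*

*Proof* For $k\ge1$, let $G_k$ be the set of $f\in\mathcal K$ for which there are an integer $N\ge1$, numbers $s,\eta>0$ with $Ns^{1/k}\le1/k$, and a partition of $X$ into at most $N$ pieces such that
$$f(x,y)+f(y,x)\le-\eta\quad\text{if $x,y$ lie in one piece and }d(x,y)\ge s. \tag{6}$$
Each $G_k$ is open. Put $Q=\bigcap_kG_k$.

Suppose that $f\in Q$ is antimonotone on $\Gamma$. By (6), for each $k$ the set $\Gamma$ is covered by at most $N$ sets of diameter at most $s\le1/k$. For $\beta>0$ and $k\ge1/\beta$ we have $Ns^\beta\le1/k$. So the $\beta$-dimensional Hausdorff measure of $\Gamma$ vanishes, which proves part 2.

For part 1, fix $k$, $f\in\mathcal K$ and $\delta>0$. Take $T_0,\gamma$ from Lemma 4.1 so that (4) holds, and then $N_1,\mu$ from Lemma 2. Since $f$ is uniformly continuous and vanishes on the diagonal, $X$ has a partition into finitely many pieces, say $N_2$, within each of which
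$$f(x,y)\le\delta/2\quad\text{and}\quad(\sup|T_0|+\gamma)|x-y|\le\delta/2. \tag{7}$$
Put $N=N_1N_2$, and choose $s>0$ with $Ns^{1/k}\le1/k$. By compactness there is $s'>0$ such that $d(x,y)\ge s$ implies $|x-y|\ge s'$.

Only now apply Lemma 2 with $\kappa=\mu s'^2/2$, obtaining $T$ and a second partition. The common refinement of the two partitions has at most $N$ pieces. If $x,y$ lie in one of them and $d(x,y)\ge s$, then
$$f_T(x,y)+f_T(y,x)\le-\kappa. \tag{8}$$

Let $\lambda=\max\{1,\delta/\kappa\}$ and define
$$\tilde f=\max\{f-\delta,\ \min\{\lambda f_T,0\}\}.$$
The second entry is a nondecreasing function of an affine function of $y$, so it is quasiconvex in $y$. Also $\tilde f(x,x)=0$. Hence $\tilde f\in\mathcal K$.

Where $f\ge-\delta$, the second entry is at most $0\le f+\delta$. Where $f\le-\delta$, (4) gives $\lambda f_T\le f_T\le f$. Therefore $\rho(\tilde f,f)\le\delta$.

Let $x,y$ be as in (8). After exchanging them if necessary, $f_T(x,y)\le-\kappa/2$. With (7) this gives $\tilde f(x,y)\le-\delta/2$ and $\tilde f(y,x)\le0$. So $\tilde f$ satisfies (6) with $\eta=\delta/2$, and the open ball of radius $\delta/4$ about $\tilde f$ lies in $G_k$. Thus $\mathcal K\setminus G_k$ is porous.

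If $f\in\mathcal K_c$, make the same choices with (5) in place of (4), and put $\tilde f=\max\{f-\delta,f_T\}$. Then $\tilde f\in\mathcal K_c$ and $\rho(\tilde f,f)\le\delta$. For pairs in one piece, (7) gives $f_T\ge-\delta/2\ge f-\delta$, so $\tilde f=f_T$ there. By (8), $\tilde f\in G_k$. Hence $G_k\cap\mathcal K_c$ is open and dense in $\mathcal K_c$, and Baire's theorem finishes the proof. □

We can now prove the main result.

**Theorem 4.2** *Let $f$ belong to the set $Q$ of Theorem 4.1. Then, for every closed $A\subset X$ and every jointly upper semicontinuous monotone bifunction $g$:*

1. *$S(f+g,A)$, if nonempty, has Hausdorff dimension zero;*
2. *an approximating sequence for $(f+g,A)$ converges if and only if it is asymptotically regular, and its limit then lies in $S(f+g,A)$.*

*If $A$ is also convex, then:*

3. *there is $x^*\in S(f,A)$ with the following property. Whenever $f^n\in\mathcal K$ and closed convex sets $A_n\subset X$ satisfy $\rho(f^n,f)\to0$ and $h(A_n,A)\to0$, there are $x_n\in S(f^n,A_n)$ with $x_n\to x^*$.*

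*Proof* By (3), $f$ is antimonotone on $S(f+g,A)$. So parts 1 and 2 follow from Theorem 4.1 and Corollary 3.1.

For part 3, call a pair $(f',B)$ *$\delta$-close* if $f'\in\mathcal K$, $B\subset X$ is closed and convex, $\rho(f',f)<\delta$ and $h(B,A)<\delta$. Every such pair has a nonempty compact solution set by the Fan theorem. So does $(f,A)$, and $S=S(f,A)$ is totally disconnected by part 1.

Suppose that part 3 fails. Then each $x\in S$ has an open neighborhood $O_x$ such that, for every $\delta>0$, some $\delta$-close pair has no solution in $O_x$. Being compact and totally disconnected, $S$ splits into finitely many disjoint compact sets, each contained in some $O_x$. Enlarge them to relatively open sets $U_1,\dots,U_p\subset X$ with disjoint closures, each still contained in some $O_x$. Let $U$ be their union.

There is $\delta>0$ such that, for $x\in X\setminus U$ and $B\subset X$,
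$$d(x,A)\le\delta,\ \ h(B,A)<\delta\quad\Longrightarrow\quad f(x,y)<-\delta\text{ for some }y\in B. \tag{9}$$
Otherwise, letting $\delta\to0$ and passing to a cluster point as in Theorem A, we would find a point of $S$ outside $U$.

Put $f_0=f$ and $B_0=\{x\in X:d(x,A)\le\delta\}$. For $i=1,\dots,p$, choose a $\delta$-close pair $(f_i,B_i)$ with no solution in $U_i$. Note that $B_i\subset B_0$. For $i=0,\dots,p$, define
$$\Phi_i(x)=\begin{cases}\{y\in B_i:f_i(x,y)<0\},&x\in B_i,\\ B_i,&x\in X\setminus B_i.\end{cases}$$
Each $\Phi_i$ has convex values, open fibers and no fixed point.

Let $i\ge1$. If $x\in U_i$, then $\Phi_i(x)\neq\emptyset$. If $x\notin U$, then $\Phi_0(x)\cap\Phi_i(x)\ne\emptyset$: this set equals $B_i$ when $x\notin B_0$, and it contains the point given by (9) when $x\in B_0$.

Define $\Phi=\Phi_i$ on $U_i$, $\Phi=\Phi_0\cap\Phi_i$ on the relative boundary of $U_i$, and $\Phi=\Phi_0$ outside $\overline U$. The values of $\Phi$ are nonempty and convex. Its fibers are open, because near a boundary point of $U_i$ we have $\Phi\supset\Phi_0\cap\Phi_i$. Yet $\Phi$ has no fixed point, contrary to the Browder theorem. □

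*Remark 4.1* Asymptotic regularity is not automatic, even generically and with $A=X$. Take $X=[-1,1]$, $f(x,y)=x(x-y)$ and any $f'\in\mathcal K$ with $\rho(f',f)<1/10$. By the Fan theorem there is $x\in S(f',[1/2,1])$. Testing with $y=1$ gives $x(1-x)<1/10$, so $x>4/5$. For $y<1/2$ we then have $f(x,y)>6/25$, so $x\in S(f',X)$. By symmetry there is a second solution below $-4/5$, and a sequence may alternate between the two.

Operators need a separate argument, since the maxima used above are not affine in $y$. Let $X\subset\mathbb R^m$ be a *convex body*, that is, a compact convex set with nonempty interior, with its usual Euclidean structure. For $0\le\alpha<1$ put
$$[T]_\alpha=\sup_{x\ne y}\frac{|Tx-Ty|}{|x-y|^\alpha},\qquad\|T\|_\alpha=\max\{\sup|T|,[T]_\alpha\}.$$
The little Hölder space $H_\alpha$ is the Banach space of maps $T:X\to\mathbb R^m$ for which this quotient tends to zero uniformly as $|x-y|\to0$. In particular, $H_0$ is the space of all continuous maps, with a norm equivalent to the uniform norm.

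**Theorem 4.3** *Let $Y$ be a closed linear subspace of $H_\alpha$ containing the maps $V(\cdot/r)$, $r>0$; for example, $Y=H_\alpha$. Then $f_T$ has the convergence property for all $T\in Y$ outside a $\sigma$-porous subset of $Y$.*

*Proof* Let $F_k$ be the set of $T\in Y$ such that $f_T$ is antimonotone on some continuum of diameter at least $1/k$. By Corollary 3.1 it suffices to show that $F_k$ is porous.

Fix $T\in Y$ and $\delta>0$. For $0<r\le1/k$ put $a=\delta r^\alpha/\Lambda$. By (2), $\|aV(\cdot/r)\|_\alpha\le\delta$. Since $T\in H_\alpha$, we can choose $r$ so small that $|Tx-Ty|\le ac^2/16$ whenever $|x-y|\le2r$. The same bound holds for every $E\in Y$ with $\|E\|_\alpha<c^2\delta/(32\Lambda)$.

Every continuum of diameter at least $1/k$ contains a $cr$-chain whose ends are at least $r$ apart. Lemma 3 with $R=T+E$ therefore shows that $T+aV(\cdot/r)+E\notin F_k$. □

Finally we turn to the spaces of [3]. There $X$ is any compact metric space. The space $C$ consists of the bounded bifunctions that vanish on the diagonal, are upper semicontinuous in the first variable and have a solution on $X$. The space $C_1$ consists of the monotone members of $C$. Since discontinuous, nonconvex perturbations are allowed, a short argument gives more than [3, Theorem 4.2].

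**Proposition 4.1** *Consider approximating sequences with $A_n=A=X$. For all bifunctions in a dense open subset of $C_1$, every such sequence is eventually constant and equal to a solution. For all bifunctions in a dense open subset of $C$, the same holds for the asymptotically regular sequences.*

*Proof* Let $f\in C$, $\bar x\in S(f,X)$ and $t>0$. Put $\tilde f(x,y)=f(x,y)$ if $x\in\{y,\bar x\}$, and $\tilde f(x,y)=f(x,y)-t$ otherwise. Then $\tilde f\in C$ and $\rho(\tilde f,f)\le t$. If $f\in C_1$, then $\tilde f\in C_1$.

Let $\{x_n\}$ be an approximating sequence for some $f'$ with $\rho(f',\tilde f)<t/2$. For large $n$ we have $\tilde f(x_n,y)>-t/2$ for all $y$. If $f\in C_1$, then $\tilde f(x,y)+\tilde f(y,x)\le-t$ for $x\ne y$, so the sequence is eventually constant.

In general the sequence takes only finitely many values. Otherwise a subsequence of distinct terms converges to some $z$, and along it $\limsup\tilde f(x_n,z)\le f(z,z)-t=-t$, a contradiction. Asymptotic regularity then makes the sequence eventually constant.

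In both cases the final value lies in $S(f',X)$. The union of these open balls over all $f$ and $t$ is the required set. □

## 5 Applications

Throughout this section $X\subset\mathbb R^m$ is a convex body.

### 5.1 Minimization problem

Consider the minimization of $\varphi+\psi$ over a closed convex set $A\subset X$, where $\varphi\in C^1(X)$ may be nonconvex and $\psi$ is continuous and convex on $X$. The gradients belonging to $H_\alpha$ form a closed subspace $Y$. It contains $V(\cdot/r)$, because the $i$th component of this map depends only on $x_i$.

**Proposition 5.1** *Let $0\le\alpha<1$. For all $\nabla\varphi$ outside a $\sigma$-porous subset of $Y$, the following holds for all such $A$ and $\psi$, all $\lambda>0$ and all $x_1\in A$. Every proximal sequence*
$$x_{n+1}\in\operatorname*{argmin}_{x\in A}\Big\{\varphi(x)+\psi(x)+\frac1{2\lambda}|x-x_n|^2\Big\}$$
*converges to a stationary point, that is, to a point $x^*\in A$ with*
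$$\langle\nabla\varphi(x^*),y-x^*\rangle+\psi(y)-\psi(x^*)\ge0\quad\text{for all }y\in A .$$

*Proof* Each step lowers $\varphi+\psi$ by at least $|x_{n+1}-x_n|^2/(2\lambda)$, so the sequence is asymptotically regular. For $y\in A$, the optimality condition gives
$$\langle\nabla\varphi(x_{n+1}),y-x_{n+1}\rangle+\psi(y)-\psi(x_{n+1})\ge-\lambda^{-1}|x_{n+1}-x_n|\operatorname{diam}X .$$
Apply Theorem 4.3 with the monotone bifunction $g(x,y)=\psi(y)-\psi(x)$. □

### 5.2 Variational inequality problem

The variational inequality for $T$ on $A$ is the equilibrium problem $(f_T,A)$. For Lipschitz operators, one explicit perturbation can replace the category argument. Fix $0<\alpha<1$, choose $b>1$ so large that
$$\frac{2\Lambda}{b^{1-\alpha}-1}+\frac{\Lambda}{b^\alpha-1}\le\frac{c^2}{16},$$
and define the Weierstrass-type series
$$W(x)=\sum_{j\ge0}b^{-j\alpha}V(b^jx).$$
Splitting the sum where $b^j|x-y|$ passes $1$ and using (2) shows that $W$ is $\alpha$-Hölder.

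**Proposition 5.2** *Let $T_0:X\to\mathbb R^m$ have Lipschitz constant $L>0$, let $t>0$, and put $T=T_0+tW$. Then $f_T$ has the convergence property.*

*Moreover, let $A\subset X$ be closed, and let $\{x_n\}$ be an asymptotically regular approximating sequence for $(f_T,A)$, with limit $x^*$. Put*
$$s_n=\sup_{i\ge n}|x_{i+1}-x_i|,\qquad e_n=\sup_{i\ge n}\big(\epsilon_i+\rho(f^i,f_T)+2h(A_i,A)\sup|T|\big).$$
*Then*
$$|x_n-x^*|\le r_n:=b\max\Big\{\frac{s_n}c,\ \Big(\frac{8e_n}{tc^2}\Big)^{1/(1+\alpha)}\Big\}$$
*whenever $r_n\le r_*:=\min\{1,(tc^2/(32L))^{1/(1-\alpha)}\}$.*

*Proof* Let $r=b^{-k}\le r_*$ with $k$ an integer, and put $a=tr^\alpha$ and $R=T-aV(\cdot/r)$. For $|x-y|\le2r$, estimate the terms $j<k$ and $j>k$ of $W$ by the two bounds contained in (2). This gives
$$|Rx-Ry|\le2Lr+a\Big(\frac{2\Lambda}{b^{1-\alpha}-1}+\frac\Lambda{b^\alpha-1}\Big)\le\frac{ac^2}8 .$$
So Lemma 3 applies at all these scales. Hence $f_T$ is antimonotone on no nondegenerate continuum, and Corollary 3.1 gives the first assertion.

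Let $i,j\ge n$. The distance from $x_j$ to $A_i$ is at most $h(A_i,A)+h(A_j,A)$, so
$$f_T(x_i,x_j)\ge-\epsilon_i-\rho(f^i,f_T)-\big(h(A_i,A)+h(A_j,A)\big)\sup|T| .$$
Adding the same inequality with $i$ and $j$ exchanged, we obtain
$$\langle Tx_i-Tx_j,x_i-x_j\rangle\le2e_n .$$

If $r=b^{-k}$ satisfies $r_n/b<r\le r_*$, then $s_n\le cr$ and $2e_n<ac^2r/4$. Lemma 3 then forces $|x_j-x_n|<r$ for all $j\ge n$, so $|x^*-x_n|\le r$. If $r_n>0$, choose $r\in(r_n/b,r_n]$. If $r_n=0$, let $r\to0$. □

*Remark 5.1* The constants $b$ and $1/c$ do not depend on $A$ or $T_0$, but they grow exponentially with $m$. For $m\ge2$, the exponent $1/(1+\alpha)$ cannot be raised in a bound that is uniform in $A$. Indeed, let $A$ be a segment of small length $r$ through an interior point $z$, orthogonal to $Tz$. Then $|f_T|\le[T]_\alpha r^{1+\alpha}$ on $A\times A$. A sequence can start at distance at least $r/2$ from a solution, walk to it along $A$ in arbitrarily small steps and stay there, with $e_1\le[T]_\alpha r^{1+\alpha}$.

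The restriction $\alpha<1$ is necessary.

**Proposition 5.3** *Let $m\ge2$ and $Tx=-x+Ex$, where $E$ has Lipschitz constant $\lambda<1$. Then, for some compact convex $A\subset X$, the set $S(f_T,A)$ contains a divergent, asymptotically regular sequence.*

*Proof* Restrict to a plane through an interior point of $X$, and project the values of $T$ orthogonally onto the direction of that plane. This reduces the problem to $m=2$.

The map $T$ is injective, so it is nonzero at some interior point. By Peano's theorem there is a unit speed $C^1$ curve $z(u)$ through that point with $\langle Tz(u),z'(u)\rangle=0$. On a short parameter interval, $|z(t)-z(s)|^2\ge\lambda(t-s)^2$. There
$$\begin{aligned}\langle Tz(s),z(t)-z(s)\rangle&=\int_s^t\langle Tz(s)-Tz(u),z'(u)\rangle\,du\\&\ge\tfrac12|z(t)-z(s)|^2-\tfrac\lambda2(t-s)^2\ge0 .\end{aligned}$$
So every point of a short closed arc solves the variational inequality on the convex hull $A$ of that arc. Travel back and forth along the arc as in Theorem A. □

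These operators form a nonempty open set in the Lipschitz norm.

### 5.3 Saddle point problem

Let $X=X_1\times X_2$ be a product of convex bodies. For $\phi\in C^1(X)$, put $T_\phi=(-\nabla_1\phi,\nabla_2\phi)$. If $B_i\subset X_i$ are closed and convex, the points of $S(f_{T_\phi},B_1\times B_2)$ are the first-order saddle points of $\phi$ on $B_1\times B_2$.

**Proposition 5.4** *Let $0\le\alpha<1$, and let $Y$ be the space of the fields $T_\phi$ that belong to $H_\alpha$. For all $T_\phi$ outside a $\sigma$-porous subset of $Y$, and all closed convex $B_i\subset X_i$, every asymptotically regular approximating sequence for $(f_{T_\phi},B_1\times B_2)$ converges to a first-order saddle point.*

*Proof* The space $Y$ is obtained from the space of gradients by changing the sign of the first block, so it is closed. It contains $V(\cdot/r)$: take for $\phi$ a sum of primitives of the components, with the appropriate signs. Apply Theorem 4.3. □

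## 6 Conclusion

For continuous Ky Fan bifunctions on a compact convex subset of a Banach space, outside one $\sigma$-porous set, the convergent subsequence in the approximation theorem of [3] can be replaced by the whole sequence exactly when the steps tend to zero. Monotonicity is not needed, and the same exceptional set serves all closed constraint sets. For operators on a convex body of dimension at least two, this behavior is generic in every little Hölder space of exponent below one, and it is not generic in the Lipschitz norm. The results do not cover noncompact ambient sets, and for bifunctions convex in the second variable we have shown only that the exceptional set is of first category.
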